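# A short proof of the fast convergence of empirical barycenters in nonnegatively curved spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gouic, Paris, Rigollet and Stromme proved that empirical barycenters in a nonnegatively curved geodesic space converge at a dimension-free parametric rate when the geodesics from the barycenter to the data extend in both directions. We give a short proof that starts from the definition of curvature and quotes no geometric result. It involves only distances between points of the space, and no angles, tangent cones or Hilbert embeddings. We also show by example that the resulting dependence on the extendibility constant has the optimal order.

## 1. Introduction

The accuracy of an average is usually established by expanding a square. If $X_1,\dots,X_n$ are independent copies of a centered random vector in a Hilbert space, with variance $\sigma^2$, then

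$$
\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i\Big\|^2=\frac1{n^2}\sum_{i,j=1}^n\mathbb E\langle X_i,X_j\rangle=\frac{\sigma^2}{n},\tag{1.1}
$$

because the off-diagonal terms vanish. To repeat this computation on a curved space, one may first build a Hilbert space in which to place the data. We show that under nonnegative curvature this step can be skipped. The double sum in (1.1) can be written with distances alone, and it controls the error directly.

### 1.1 Barycenters

Let $(S,d)$ be a separable metric space and let $\mathcal P_2(S)$ denote its Borel probability measures with finite second moment. Given $P\in\mathcal P_2(S)$ and independent $X_1,\dots,X_n$ with law $P$, put

$$
F(b)=\int d^2(b,x)\,\mathrm dP(x),\qquad F_n(b)=\frac1n\sum_{i=1}^n d^2(b,X_i).
$$

A minimizer $b^\star$ of $F$ is a *barycenter* of $P$, and $\sigma^2=F(b^\star)$ is the *variance*. A measurably chosen minimizer $b_n$ of $F_n$ is an *empirical barycenter*. The motivating case is the 2-Wasserstein space over $\mathbb R^D$ [AC11], which is infinite-dimensional and nonnegatively curved.

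Ahidar-Coutrix, Le Gouic and Paris [ALP20] connected the growth of $F$ to the extendibility of geodesics and obtained dimension-dependent rates. The dimension-free rate $1/n$ is the main theorem of Le Gouic, Paris, Rigollet and Stromme [LPRS23]. Their proof maps the data to the tangent cone at $b^\star$ and relies on the following ingredients:

- the Lang–Schroeder inequality [LS97];
- the theorem that the image of the data lies in a Hilbert subcone [Yok12, LeG19, AKP19];
- a linearity property derived from the ultratangent space;
- a variance equality, and the variance inequality of [ALP20].

The exposition of Chewi, Niles-Weed and Rigollet [CNR24, Chapter 8] is shorter, but takes the Hilbert structure of the tangent cone as an assumption (see Theorem 8.3 there). More recent parametric bounds [BS25, BBS26, Sch26] require an upper curvature bound and do not cover the present setting.

### 1.2 Overview of main results

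A geodesic $\gamma:[0,1]\to S$ is *$(\lambda_{\rm in},\lambda_{\rm out})$-extendible* if it is the restriction of a geodesic defined on $[-\lambda_{\rm in},1+\lambda_{\rm out}]$. For $\lambda_{\rm in},\lambda_{\rm out}>0$, set

$$
k=\frac{\lambda_{\rm out}}{1+\lambda_{\rm out}}-\frac1{\lambda_{\rm in}}.\tag{1.2}
$$

**Theorem 1** ([LPRS23]). *Let $(S,d)$ be a separable geodesic space of nonnegative curvature, and let $b^\star$ be a barycenter of $P\in\mathcal P_2(S)$. Suppose that for every $x\in\operatorname{supp}P$ some geodesic from $b^\star$ to $x$ is $(\lambda_{\rm in},\lambda_{\rm out})$-extendible, and that $k>0$. Then $b^\star$ is the only barycenter of $P$, and every empirical barycenter satisfies*

$$
\mathbb E\,d^2(b_n,b^\star)\le\frac{4\sigma^2}{k^2n}.
$$

The exponent of $k$ needs a comment. The informal statement of the main theorem in [LPRS23] (Theorem 1 of the arXiv version, whose numbering we follow) prints $4\sigma^2/(kn)$. Theorems 10 and 14 there, from which it is deduced, give $4\sigma^2/(k^2n)$. The square cannot be removed.

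**Proposition 2.** *For every $k\in(0,1/2)$ there are a compact space $S$ and a finitely supported $P$, with $\sigma>0$, that satisfy the hypotheses of Theorem 1 with this $k$ and for which*

$$
\liminf_{n\to\infty}\,n\,\mathbb E\,d^2(b_n,b^\star)\ge\frac{\sigma^2}{36k^2}.
$$

*In particular, the bound $4\sigma^2/(kn)$ fails when $k<1/144$.*

The idea of our proof of Theorem 1 is as follows. In nonnegative curvature, the analogue of the double sum in (1.1) is nonnegative for nonnegative weights. Comparing $b_n$ with the average of the sample would require negative weights on the $X_i$. Instead, we put positive weights on points just *behind* $b^\star$ on the extended geodesics, which the hypothesis provides.

Section 2 proves the positivity statement by a direct penalization argument, and Section 3 proves Theorem 1. Section 4 proves Proposition 2 and is not needed for the theorem. We do not revisit the further results of [LPRS23] on negative curvature bounds and on tails.

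## 2. Geometry

### 2.1 Preliminaries

A *geodesic* of speed $v\ge0$ is a map $\gamma$ from an interval $I$ to $S$ such that $d(\gamma(s),\gamma(t))=v|s-t|$. The space is *geodesic* if any two points are joined by one. It has *nonnegative curvature* if, for every such $\gamma$ and every $y\in S$, the function $t\mapsto d^2(\gamma(t),y)-v^2t^2$ is concave. Since this function is affine in the Euclidean plane, this is Alexandrov's triangle comparison written out.

For $p,x,y\in S$, define

$$
\langle x,y\rangle_p=\tfrac12\big(d^2(p,x)+d^2(p,y)-d^2(x,y)\big).
$$

This bracket is symmetric and continuous. It satisfies $\langle x,x\rangle_p=d^2(p,x)$, and the triangle inequality gives $|\langle x,y\rangle_p|\le d(p,x)\,d(p,y)$.

From now on, $S$ is geodesic with nonnegative curvature. If $\gamma$ is a geodesic with $\gamma(0)=p$, then $t\mapsto\langle\gamma(t),y\rangle_p$ is convex and vanishes at $0$. Hence

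$$
t\longmapsto \frac{\langle\gamma(t),y\rangle_p}{t}\quad\text{is nondecreasing on } I\setminus\{0\}.\tag{2.1}
$$

Curvature enters the proof only through (2.1).

### 2.2 The Lang–Schroeder–Sturm inequality

The next inequality is due to Lang and Schroeder [LS97] and Sturm [Stu99]. Its usual proof is an induction on approximate sums in the tangent cone; see [Yok12, Section 3]. We use instead a quadratic penalization of Moreau–Yosida type.

**Lemma 3.** *For all $p,y_1,\dots,y_m\in S$ and $a_1,\dots,a_m\ge0$,*

$$
\sum_{i,j}a_ia_j\langle y_i,y_j\rangle_p\ge0.
$$

*Proof.* We may assume $\sum_i a_i=1$. For $0<\varepsilon<1/4$, define

$$
G(x)=\sum_{i,j}a_ia_j\langle y_i,y_j\rangle_x,\qquad f(x)=\sum_ia_id^2(x,y_i),\qquad g(x)=d^2(p,x)-\varepsilon f(x).
$$

Since $f\le2f(p)+2d^2(p,\cdot)$, we have $g\ge\frac12d^2(p,\cdot)-2\varepsilon f(p)$. Choose $w$ with $g(w)\le\inf g+\varepsilon^4$. As $\inf g\le g(p)\le0$, it follows that $w\to p$ when $\varepsilon\to0$.

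Parametrize a geodesic from $p$ to $w$ by $[-1,\varepsilon]$. Let $q$ be its point at time $0$ and let $r=d(p,q)$, so that $d(q,w)=\varepsilon r$ and $d(p,w)=(1+\varepsilon)r$. Let $z_i$ lie a fraction $\varepsilon^2$ of the way along a geodesic from $q$ to $y_i$. By (2.1) at the base point $q$,

$$
-\langle p,z_i\rangle_q\le\varepsilon^{-1}\langle w,z_i\rangle_q\le\varepsilon\langle w,y_i\rangle_q,
\qquad
\langle z_i,y_j\rangle_q\le\varepsilon^2\langle y_i,y_j\rangle_q.
$$

Insert these bounds in the identity $d^2(x,y)=d^2(q,x)+d^2(q,y)-2\langle x,y\rangle_q$ and average. This gives

$$
\begin{aligned}
\sum_ia_id^2(p,z_i)&\le r^2+\varepsilon^4f(q)+\varepsilon\big(\varepsilon^2r^2+f(q)-f(w)\big)\le g(w)+(\varepsilon+\varepsilon^4)f(q),\\
\sum_ia_if(z_i)&\ge f(q)-2\varepsilon^2G(q).
\end{aligned}
$$

Therefore

$$
g(w)-\varepsilon^4\le\sum_ia_ig(z_i)\le g(w)+\varepsilon^4f(q)+2\varepsilon^3G(q),
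$$

that is, $2G(q)\ge-\varepsilon(1+f(q))$. As $\varepsilon\to0$ we have $q\to p$, so $G(p)\ge0$. ∎

## 3. Main result

### 3.1 Extendible geodesics

The next lemma says that $\gamma(-t)$ behaves in brackets like $-t$ times $\gamma(1)$. It is a finite-scale form of the hugging estimate [LPRS23, Theorem 14]. As in that paper, the starting point is that an interior point of a geodesic is a weighted barycenter of its endpoints.

**Lemma 4.** *Let $\gamma:[-\lambda_{\rm in},1+\lambda_{\rm out}]\to S$ be a geodesic with $\gamma(0)=p$, and let $k$ be given by (1.2). For all $b\in S$ and $0<t\le\lambda_{\rm in}$,*

$$
0\le\langle\gamma(1),b\rangle_p+\frac1t\langle\gamma(-t),b\rangle_p\le\frac{1-k}2\,d^2(p,b).
$$

*Proof.* The lower bound is (2.1). For the upper bound, write $L=1+\lambda_{\rm out}$ and $\ell=\lambda_{\rm in}$, so that $1/L+1/\ell=1-k$. Let $v$ be the speed of $\gamma$, and set $U=d(\gamma(L),b)$ and $V=d(\gamma(-\ell),b)$. By (2.1), the middle expression is at most

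$$
\frac{\langle\gamma(L),b\rangle_p}{L}+\frac{\langle\gamma(-\ell),b\rangle_p}{\ell}
=\frac{1-k}2\,d^2(p,b)+\frac12\Big((L+\ell)v^2-\frac{U^2}L-\frac{V^2}\ell\Big).
$$

The last term is nonpositive, because the Cauchy–Schwarz and triangle inequalities give

$$
\frac{U^2}L+\frac{V^2}\ell\ge\frac{(U+V)^2}{L+\ell}\ge(L+\ell)v^2.\qquad ∎
$$

### 3.2 Proof of Theorem 1

Write $|x|=d(b^\star,x)$ and $\langle x,y\rangle=\langle x,y\rangle_{b^\star}$, so that

$$
d^2(x,b)-d^2(x,b^\star)=|b|^2-2\langle x,b\rangle.\tag{3.1}
$$

Fix $t\in(0,1)$, and note that $t<\lambda_{\rm in}$ because $k>0$. For $x\in\operatorname{supp}P$, let $\gamma_x$ be an extended geodesic with $\gamma_x(0)=b^\star$ and $\gamma_x(1)=x$. Put $x^-=\gamma_x(-t)$.

The map $x\mapsto x^-$ is continuous, and hence measurable. Indeed, the lower bound of Lemma 4 gives

$$
d^2(x^-,y^-)\le t^2|x|^2+t^2|y|^2+2t\langle x,y^-\rangle,
$$

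and the right side tends to $0$ as $x\to y$, since $\langle y,y^-\rangle=-t|y|^2$.

Our substitute for the squared norm in (1.1) is the integrable random variable

$$
Q=\frac1{n^2t^2}\sum_{i,j=1}^n\langle X_i^-,X_j^-\rangle.
$$

**Step 1: $Q$ is small on average.** For $x,y\in\operatorname{supp}P$, apply Lemma 4 along $\gamma_x$ with $b=y^-$, and then (2.1) along $\gamma_y$:

$$
\langle x^-,y^-\rangle\le-t\langle x,y^-\rangle+\frac{t^3}2|y|^2\le t\langle x,\gamma_y(t)\rangle+\frac{t^3}2|y|^2.
$$

Since $b^\star$ minimizes $F$, (3.1) shows that $\int\langle x,b\rangle\,\mathrm dP(x)\le|b|^2/2$ for every $b$. Taking $b=\gamma_y(t)$, we obtain $\int\langle x^-,y^-\rangle\,\mathrm dP(x)\le t^3|y|^2$. Thus $\mathbb E\langle X_i^-,X_j^-\rangle\le t^3\sigma^2$ for $i\ne j$. Each diagonal term has mean $t^2\sigma^2$, so

$$
\mathbb EQ\le\frac{\sigma^2}n+t\sigma^2.\tag{3.2}
$$

**Step 2: $Q$ controls the error.** For $b\in S$, let $A(b)=-\frac1{nt}\sum_i\langle X_i^-,b\rangle$. By (3.1) and Lemma 4,

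$$
k|b|^2-2A(b)\le F_n(b)-F_n(b^\star)\le|b|^2-2A(b).\tag{3.3}
$$

Lemma 3, with weight $1/(nt)$ on each $X_i^-$ and weight $s\ge0$ on $b$, gives

$$
2sA(b)\le Q+s^2|b|^2.\tag{3.4}
$$

Taking $s=k/2$, we conclude that almost surely, for all $b\in S$,

$$
\frac k2|b|^2\le F_n(b)-F_n(b^\star)+\frac2kQ.\tag{3.5}
$$

For $b=b_n$ we have $F_n(b_n)\le F_n(b^\star)$, and hence $|b_n|^2\le4Q/k^2$. Taking expectations, using (3.2) and letting $t\to0$ proves the rate.

If $b$ is any barycenter of $P$, then $F_n(b)-F_n(b^\star)$ has mean zero. In the same way, (3.5) gives $|b|^2\le4\sigma^2/(k^2n)$ for every $n$, so $b=b^\star$. ∎

**Remark 5.** The same inequalities improve the constant $4$ to $(1+\sqrt{1-k})^2$, which tends to the Hilbert value $1$ as $k\to1$. Let $s=1-\sqrt{1-k}$, and let $\eta:[0,1]\to S$ be a geodesic from $b^\star$ to $b_n$. By (2.1), $A(\eta(s))\ge sA(b_n)$. Since $F_n(b_n)\le F_n(\eta(s))$, (3.3) yields

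$$
k|b_n|^2-2A(b_n)\le s^2|b_n|^2-2sA(b_n).
$$

As $k=2s-s^2$, this says that $A(b_n)\ge s|b_n|^2$. Then (3.4) gives $|b_n|^2\le Q/s^2=(1+\sqrt{1-k})^2Q/k^2$.

## 4. An example

We now prove Proposition 2. The one external fact needed is that the boundary of a compact convex body in $\mathbb R^{D+1}$, $D\ge2$, with its length metric, is a geodesic space of nonnegative curvature. See [AKP08], and [BGP92] for the passage from local to global comparison.

Our hypersurface has a small spherical patch around the barycenter. The patch acts as a lens that nearly flattens $F$. We write $u\cdot v$ and $\|v\|$ for the Euclidean product and norm.

### 4.1 Construction

Fix an integer $D>3/k$ and a unit vector $e\in\mathbb R^{D+1}$. Let $u_0,\dots,u_D\in e^\perp$ be unit vectors forming a regular simplex. Then $u_i\cdot u_j=-1/D$ for $i\neq j$, the $u_j$ sum to zero, and the mean of $(u_j\cdot v)^2$ over $j$ is $\|v\|^2/D$ for $v\perp e$.

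For a small $\alpha>0$, chosen below, set

$$
\beta=\arctan\frac{2\tan\alpha}D,\qquad c_j(s)=e\cos s+u_j\sin s,\qquad\tau_j^+=c_j'(\alpha),\qquad\tau_j^-=-c_j'(-\beta).
$$

Let $N$ be the spherically convex set of unit vectors $\nu$ with $\nu\cdot\tau_j^\pm\le0$ for all $j$ and both signs. For $v\perp e$, the direction of $e+v$ lies in $N$ exactly when $-\tan\beta\le u_j\cdot v\le\tan\alpha$ for all $j$. Hence $N$ contains a spherical neighborhood of $e$ and the arcs $c_j([-\beta,\alpha])$. At $c_j(\alpha)$, only the constraint given by $\tau_j^+$ is active.

Let $S$ be the boundary of the convex body

$$
\{y:\ \|y\|\le R,\ \ y\cdot\nu\le1\text{ for all }\nu\in N\},
$$

where $R$ is large enough for the ball of radius $R$ to contain all the paths below. This body contains the unit ball, and $N\subset S$. Moreover, if $\nu\in N$ is orthogonal to $\tau=\tau_j^\pm$, then the ray $\nu+\mathbb R_+\tau$ lies in $S$ until its norm reaches $R$.

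Put

$$
r_+=\cot(\alpha+\beta),\qquad\sigma=(1-2k)(\alpha+r_+),\qquad r_-=\sigma/k.
$$

Consider the path in $S$ that runs straight from $z=c_j(-\beta)+r_-\tau_j^-$ to $c_j(-\beta)$, follows $c_j$ to $c_j(\alpha)$, and runs straight to $w=c_j(\alpha)+r_+\tau_j^+$. Its length is $r_-+\alpha+\beta+r_+$. We claim that it is a shortest path.

Let $\theta=\arctan r_-$. The angle between the vectors $z$ and $w$ is $\theta+\alpha+\beta+\arctan r_+=\theta+\pi/2<\pi$. Cut any path in $S$ from $z$ to $w$ at the first points whose angles with $z$ equal $\theta$ and $\theta+\alpha+\beta$.

- The first piece has length at least $\|z\|\sin\theta=r_-$.
- The second has length at least $\alpha+\beta$, since radial projection onto the unit sphere does not lengthen paths in $S$.
- The third starts at an angle at least $\arctan r_+$ from $w$, so its length is at least $\|w\|\sin(\arctan r_+)=r_+$.

This proves the claim.

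For small $\alpha$ we have $a:=\sigma-\alpha\in(0,r_+)$. Let $P$ be uniform on the points $x_j=c_j(\alpha)+a\tau_j^+$. By the claim, $d(e,x_j)=\sigma$, and our geodesic $\gamma_j$ from $e$ to $x_j$ is extendible with $\lambda_{\rm in}=1/k$ and $1+\lambda_{\rm out}=1/(1-2k)$. These values satisfy (1.2).

### 4.2 Proof of Proposition 2

We first bound distances from below. Let $\eta:[0,1]\to S$ be a geodesic from $e$ to a point $b$. Since $S$ is the round sphere near $e$, $\eta$ has an initial velocity $\omega\perp e$, with $\|\omega\|=d(e,b)$. By (2.1),

$$
\frac1t\langle\gamma_j(-t),b\rangle_e\ge\frac1{t^2}\langle\gamma_j(-t),\eta(t)\rangle_e\longrightarrow-\sigma\,u_j\cdot\omega\qquad(t\downarrow0).
$$

Lemma 4 therefore gives

$$
d^2(x_j,b)-\sigma^2\ge k\,d^2(e,b)-2\sigma\,u_j\cdot\omega.\tag{4.1}
$$

Averaging over $j$ shows that $b^\star=e$ is the barycenter of $P$ and that $\sigma^2$ is its variance. So the hypotheses of Theorem 1 hold.

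Next we bound distances from above. For small $v\perp e$, let $y=\sqrt{1-\|v\|^2}\,e+v\in N$. Write $y=\nu\cos\varphi-\tau_j^+\sin\varphi$, where $\varphi$ is close to $\alpha$ and $\nu\perp\tau_j^+$ is a unit vector at a small angle $\psi$ from $c_j(\alpha)$.

Then $\nu\in N$, so $S$ contains the arc from $y$ to $\nu$. It also contains the intrinsically flat rectangle swept out by translating the arc from $\nu$ to $c_j(\alpha)$ a distance $a$ along $\tau_j^+$. Hence

$$
d(x_j,y)\le\varphi+\sqrt{a^2+\psi^2}.
$$

Set $\xi=u_j\cdot v$ and $\rho=(\|v\|^2-\xi^2)^{1/2}$. Then $\sin\varphi=\sqrt{1-\|v\|^2}\sin\alpha-\xi\cos\alpha$ and $\sin\psi=\rho/\cos\varphi$. For fixed $\alpha$, Taylor expansion gives

$$
\varphi=\alpha-\xi-\frac{\rho^2}2\tan\alpha+O(\|v\|^3),\qquad\psi^2=\frac{\rho^2}{\cos^2\alpha}+O(\|v\|^3).
$$

Consequently,

$$
d^2(x_j,y)-\sigma^2\le-2\sigma\xi+\xi^2+h\rho^2+O(\|v\|^3),\qquad h=\frac{\sigma}{a\cos^2\alpha}-\sigma\tan\alpha.\tag{4.2}
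$$

As $\alpha\to0$,

$$
h\longrightarrow1-\frac{1-2k}{1+2/D}=\frac{2k+2/D}{1+2/D}.
$$

Since $3/D<k$, we can fix $\alpha$ so that $h>0$ and $h+1/D<3k$.

Finally, write $X_i=x_{J_i}$ and $\bar u=\frac1n\sum_iu_{J_i}$, and take $v=\sigma\bar u/(3k)$. By the law of large numbers, $\bar u\to0$ and the empirical frequencies of the $u_j$ become uniform. Averaging (4.2) over the sample therefore shows that, with probability tending to one,

$$
F_n(b_n)-F_n(e)\le F_n(y)-F_n(e)\le-2\sigma\,\bar u\cdot v+3k\|v\|^2=-\frac{\sigma^2\|\bar u\|^2}{3k}.
$$

By (4.1), the left side is at least $-2\sigma\|\bar u\|\,d(e,b_n)$. Thus $d(e,b_n)\ge\sigma\|\bar u\|/(6k)$ with probability tending to one. The variables $n\|\bar u\|^2$ have mean $1$ and bounded second moments, so they are uniformly integrable. It follows that

$$
\liminf_{n\to\infty}\,n\,\mathbb E\,d^2(b_n,e)\ge\frac{\sigma^2}{36k^2}.\qquad ∎
$$
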